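# One layer of implicit bias neurons with clipped dendrites can replace a deep network

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard neuron of artificial neural networks sums its inputs and applies a nonlinearity. Mohedano et al. recently added dendritic feedback among the neurons of a layer, through fixed uniform lateral weights that cost no trainable parameter. Here we prove that this feedback can be worth unbounded depth. Suppose the dendritic nonlinearity is clipped, with slope at most $p$, and the coupling is any fixed $0<\lambda<1/(2p)$, so that the layer has a unique equilibrium. Then one fully connected layer approximates any deep ReLU network on the unit cube, with polynomial overhead in size and in bits per weight. Moreover, a layer of $D$ neurons computes a function that ReLU networks of fixed depth $L$ need $2^{\Omega(\sqrt D/L)}$ neurons to approximate. Both results also hold for ramp-shaped dendrites with exponentially strong negative coupling. For the unclipped tanh dendrites of the original experiments we prove the opposite: for every $\lambda<1/(2p)$, a layer whose parameters have polynomially many bits is close, along any line segment, to a piecewise polynomial of polynomial size, and so cannot replace depth. The results concern representation with high-precision weights, not training.

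## Introduction

A common way to measure the power of a realistic neuron is to ask how many layers of point neurons are needed to imitate it. Fits to biophysical models have given two layers [2] and, for richer models, five to eight [3]. The question matters for artificial networks because depth cannot in general be exchanged for a moderate increase in width [4].

Mohedano et al. [1] introduced the implicit bias neural network (IBNN). Each neuron receives a nonlinear function of the differences between its own activity and that of the other neurons in its layer, which models the interaction of dendrites with backpropagating action potentials. In their experiments all lateral weights are equal and untrained. One of their central claims is that the IBNN is more expressive than the standard model (SM) with the same number of parameters. They support it by counting $D(D+2)$ standard neurons in one implementation of a first-order expansion of a layer of $D$ neurons. That count does not exclude other implementations, and it leaves open whether the feedback can do anything that a few feedforward layers cannot.

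Other implicit and recurrent models are known to simulate or outperform deep networks [5–9]. Those constructions store the target in an adjustable recurrent matrix, operator or set of conductances. A uniform IBNN has no such storage: its implicit map is fixed, treats all neurons alike, and minimizes a strongly convex energy. We show that with clipped dendrites this one fixed map nevertheless reproduces networks of any depth, because the biases can write a program into it. We also show that with tanh dendrites and polynomial precision it cannot.

## Results

### The neuron model

A *one-layer IBNN* with $D$ neurons maps $\mathbf x\in\mathbb R^N$ to the score $s(\mathbf x)$ given by

$$
\mathbf y=\mathrm M\mathbf x-\mathbf b,\qquad
z_i=y_i-\frac{\lambda}{D}\sum_{k=1}^D\sigma(z_k-z_i),\qquad
s(\mathbf x)=\sum_{i=1}^D c_i\,\mathrm{ReLU}(z_i)-c_0 . \tag{1}
$$

Its trainable parameters $\mathrm M,\mathbf b,\mathbf c,c_0$ are those of an SM network with one hidden layer. The dendritic nonlinearity $\sigma$ is odd, nondecreasing and $p$-Lipschitz. We always assume $\lambda<1/(2p)$, the uniqueness range of [1]. SM networks use the ReLU activation.

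We call $\sigma$ *clipped* if, for some $r>0$, it is constant on $[r,\infty)$ and of class $C^2$ on $[-r,r]$ with $\sigma'>0$ there, including the one-sided derivatives at $\pm r$. One example is the *ramp* $\max(-1,\min(1,pz))$, which [1] uses to analyze memorization. Another is $\tanh(pz)$ held constant beyond any chosen $\pm r$. Our positive results hold in two regimes.

- **Regime A:** $\sigma$ is any fixed clipped nonlinearity and $\lambda$ is any fixed number in $(0,1/(2p))$.
- **Regime B:** $\sigma$ is the ramp and $\lambda=-2^D/p$. This is the sign of $\lambda$ used in the robustness analysis of [1].

### What one layer is worth

#### Any deep network fits in one layer

Let an SM network with $L$ hidden layers and $W\ge N$ parameters, of magnitude at most $A\geq2$, map $[0,1]^N$ into $[0,1]$. Put $B=L\log_2(AW)+\log_2(1/\varepsilon)$. In either regime, a one-layer IBNN with $O(W^2B^4)$ neurons reproduces it with mean error $\varepsilon$ under any given input distribution. Uniform error $\varepsilon$ costs a further factor $(N/\varepsilon)^2$. All parameters have polynomially many bits (Theorem 1, Methods). For the ramp in regime A the converse simulation also holds, so one layer and deep networks are equivalent up to polynomial factors (Corollary 1).

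The construction uses the biases to place the neurons at chosen resting levels. Two neurons exchange small signals if their levels differ by less than $r$, and ignore each other if they differ by more. At distance exactly $r$ the pair acts as a diode. We arrange the levels so that two routes of opposite sign compete, which folds the signal like an absolute value. A row of such folds and of monotone bends acts on a single real number, and the digits of that number hold the whole computation.

#### Exponentially fewer parameters

In either regime there is a one-layer IBNN with a scalar input and $3D+1$ parameters that SM networks of fixed depth $L$ can approximate to mean error $1/10$ on $[0,1]$ only with $2^{\Omega(\sqrt D/L)}$ neurons, whatever their weights (Theorem 2, Methods). This advantage comes from the feedback loop. With ramp dendrites, any fixed number of iterations of Eq. (1) is itself an SM network of fixed depth, and therefore needs exponential width.

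#### Tanh dendrites cannot replace depth

Let $\sigma(z)=\tanh(pz)$, with any $\lambda<1/(2p)$, and put

$$
R=\log\Big(2+D+p|\lambda|+\frac{\|\mathbf c\|_1}{p\,\varepsilon}\Big). \tag{2}
$$

On every line segment, the score is within $\varepsilon$ of a piecewise polynomial with $O(D^{10}R^2)$ pieces of degree $O(R)$. No bound on $\mathrm M$ or $\mathbf b$ is needed (Theorem 3, Methods). To imitate certain small deep networks, a tanh layer therefore needs exponentially many neurons or exponentially many bits (Corollary 2).

## Discussion

For clipped dendrites in regimes A and B, the expressivity claim of [1] holds in a much stronger form than was proposed. The advantage is exponential, and it holds against every fixed depth. The shape of the dendritic nonlinearity is decisive: at the same fixed positive coupling, tanh clipped at any level replaces depth at polynomial cost, and tanh itself does not.

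The closest earlier results are the embedding of deep networks in weight-tied models [5], the depth separation for equilibrium models [6], and the simulation of ReLU networks by resistors, diodes and amplifiers [8]. All three choose the couplings to suit the target. We take from [8] the idea of attenuating a signal so that a reciprocal system behaves in a feedforward way. Running a circuit in the digits of one number goes back to P-completeness proofs [11, 12], and a related encoding is used for narrow networks in [10]. The counting of oscillations is Telgarsky's [4]. The tanh bound uses monotone Markov matrices [13] and an estimate in the spirit of Bach's analysis of the logistic loss [14]. The new steps are the realization of arbitrary computations by resting levels alone, and the convexity argument that rules this out for tanh.

The constructions need exponentially large readout weights. For the ramp in regime A this is unavoidable, by Corollary 1 and Theorem 2. We do not claim that training finds these networks or that they tolerate internal noise. The tanh bound concerns line segments, so it does not exclude advantages in high input dimension. Two cases remain open: clipped dendrites with a fixed negative $\lambda$, and tanh dendrites with unrestricted precision.

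## Methods

We write $t_+=\max(t,0)$ and denote coordinate vectors by $\mathbf e_i$. The constant $C$, which may change from line to line, and the constants in asymptotic notation may depend on $\sigma$ and, in regime A, on $\lambda$. In the last subsection they are absolute.

### Model solution

With $\kappa=-\lambda/D$, the implicit equation in (1) reads $G(\mathbf z)=\mathbf y$, where

$$
G(\mathbf z)=\mathbf z+\kappa\sum_{i<k}\sigma_{ik}(z_k-z_i)\,(\mathbf e_k-\mathbf e_i) \tag{3}
$$

and $\sigma_{ik}=\sigma$. We will also need other choices of $\sigma_{ik}$.

**Proposition 1.** *If $\lambda<1/(2p)$ and every $\sigma_{ik}$ is nondecreasing and $p$-Lipschitz, then $G$ is a bijection and $\|\mathbf z-\mathbf z'\|_2\le2\|G(\mathbf z)-G(\mathbf z')\|_2$.*

*Proof.* Put $\mathbf w=\mathbf z-\mathbf z'$. Then $\langle G(\mathbf z)-G(\mathbf z'),\mathbf w\rangle=\|\mathbf w\|_2^2+\kappa\Sigma$, where
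$$0\le\Sigma\le p\sum_{i<k}(w_k-w_i)^2\le pD\|\mathbf w\|_2^2.$$
The inner product is thus at least $\frac12\|\mathbf w\|_2^2$. Hence $G$ is the gradient of a strongly convex function, which gives both claims. ∎

### Computing with one real register

Let $h_\rho(t)=t$ for $t\le0$ and $h_\rho(t)=\rho t$ for $t\ge0$. Fix

$$
\beta\in[1/2,\,6],\qquad\gamma\in[6/5,\,3]. \tag{4}
$$

The layer will dictate these two numbers, so the constructions must work for all such values. A *chain of size $T$* is a recursion

$$
t_0=\ell_0(\mathbf x),\qquad t_j=\alpha_j\,h_{\rho_j}(t_{j-1})+\ell_j(\mathbf x),\qquad 1\le j\le J\le T,
$$

with output $t_J$. Here $\rho_j\in\{0,\gamma,-\beta\}$ and $1/6\le|\alpha_j|\le6$. Each $\ell_j$ is affine with $|\ell_j|\le2^T$ on $[0,1]^N$, and $\ell_J$ is constant. We view $t_j$ as the content of a register, and merge consecutive affine operations on it.

**Proposition 2.** *Let $\theta\in\mathbb R$, $0<\delta\le H$ and $|u|\le H$. There is a sequence of $O(1+\log(H/\delta))$ steps, with constant offsets of size $O(H+|\theta|)$, that maps $t\mapsto t$ on $[\theta-H,\theta]$ and $t\mapsto t+u$ on $[\theta+\delta,\theta+H]$.*

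*Proof.* Translate so that $\theta=0$, and put $E=u+(\beta+1)H>0$. Let $\Gamma$ be the least positive power of $\gamma$ with $\delta':=E/(\Gamma-1)\le\delta$. The maps $h_\Gamma$ and $h_{1/\Gamma}$ each take $\log_\gamma\Gamma$ steps, since $h_{1/\gamma}(t)=-h_\gamma(-t)/\gamma$. Compute in turn

$$
t'=\Gamma\delta'+h_{1/\Gamma}\big(h_\Gamma(t)-\Gamma\delta'\big),\qquad
t''=h_{-\beta}(t'-E),\qquad
t'''=h_{-\beta}(-t''-\beta H).
$$

For $t\le0$ these equal $t$, $\;t-E$ and $\beta(t-u-H)$. For $\delta\le t\le H$ they equal $t+E$, $\;-\beta t$ and $\beta(t-H)$. Return $t'''/\beta+u+H$. ∎

We can therefore execute the instruction "if $t$ reaches a threshold, add $u$" exactly, provided $t$ avoids an open interval of length $\delta$ just below the threshold. We call $\delta$ the tolerance.

Consider a circuit of two-input NAND gates that receives integers $n_1,\dots,n_N\in[0,2^B-1]$ in binary and returns the binary digits of a number in $[0,1)$. It *$\varepsilon$-computes* $f:[0,1]^N\to[0,1]$ if this number is within $\varepsilon$ of $f(\mathbf x)$ whenever $|(2^B-1)x_i-n_i|\le1$ for all $i$.

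**Proposition 3.** *Suppose a circuit with $S$ gates $\varepsilon$-computes $f$, and let $K=\lceil N/\varepsilon\rceil$. There are $K$ chains of size $O(S+NB(B+\log K))$ whose outputs $f_0,\dots,f_{K-1}$ satisfy*

$$
\frac1K\sum_{l}|f_l(\mathbf x)-f(\mathbf x)|\le2\varepsilon\qquad\text{for all }\mathbf x\in[0,1]^N .
$$

*Proof.* For chain $l$, put $X_i=(2^B-1)x_i+l/K$ and $n_i=\lfloor X_i\rfloor$. Call $\mathbf x$ *good* if $X_i-n_i\le1-1/K$ for all $i$. Each $\mathbf x$ is good for all but at most $N$ values of $l$. It suffices to output the circuit's value on good inputs and a number in $[0,1]$ otherwise.

Number the gates in topological order, and give gate $j$ the place value $F_j=4^{S-j+1}$. For each input bit or gate $\nu$, let $P_\nu$ be the sum of $F_j$ over the connections from $\nu$ to gates $j$, counted with multiplicity. Include in $P_\nu$ a further $2^{-k}$ if $\nu$ is the $k$-th output digit. The register starts at zero and will gain $P_\nu$ for each true node $\nu$. These contributions total at most $E=4^{S+1}$. Let $\mathbf x$ be good and put $U=2KE$.

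*Reading the input.* For each $i$, first add $UX_i$ to the register. Then, for $k=B-1,\dots,0$, execute "if $t\ge U2^k$, add $P_\nu-U2^k$", where $\nu$ is bit $k$ of $n_i$. Throughout, the remainder of $t$ modulo $U$ is at most $U(1-1/K)+E=U-E$. The tests therefore have tolerance $E$ and read the bits of $n_i$ correctly.

Now add $U(2^B-1-X_i)$. The register holds $U(2^B-1-n_i)$ plus the accumulated $P_\nu$. Repeating the $B$ tests without the terms $P_\nu$ removes the multiple of $U$. By Proposition 2, each test takes $O(B+\log K)$ steps.

*Evaluating the gates.* When gate $j$ is reached, the register holds $mF_j$ plus lower terms, where $m\in\{0,1,2\}$ is the number of true inputs of the gate. Add $P_j$. The lower terms are then still at most $2\sum_{k>j}F_k+1<2F_j/3$. Execute "if $t\ge2F_j$, subtract $2F_j+P_j$", and then "if $t\ge F_j$, subtract $F_j$". This clears the leading digit, and keeps $P_j$ exactly when the NAND is true. The range is $3F_j$ and the tolerance is $F_j/3$, so each gate takes $O(1)$ steps.

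After the last gate the register holds the circuit's output. Two steps with $h_0$ clamp it to $[0,1]$. All offsets are $O(U2^B)$, which is within the stated size. ∎

### Making a reciprocal system act in one direction

A *wired system* is a map $\mathcal A$ whose coordinates form a row: wire, block, wire, …, block, wire. Each block has two distinguished coordinates, *in* and *out*. A wire of length $n$ is a sequence $v_0,\dots,v_n$ running from the *out* of one block to the *in* of the next. At its interior coordinates,

$$
\mathcal A_i(\mathbf v)=\omega\big(v_{i-1}+(q+q^{-1})v_i+v_{i+1}\big),\qquad 0<q\le\tfrac12,\quad\omega=\Theta(q). \tag{5}
$$

The two outer wires end in a free coordinate, where the missing neighbor is dropped and the diagonal coefficient changes by $\pm\omega$.

The components of $\mathcal A$ in a block involve outside coordinates only through one term $\omega v$ at *in* and one at *out*, where $v$ is the adjacent wire coordinate. Replacing these terms by $-\omega qv_{\rm in}$ and $-\omega qv_{\rm out}$ defines a map $\mathcal B$ on the block alone. The block has *type $\rho$* if $\mathcal B$ is a positively homogeneous bijection, its inverse is $O(1)$-Lipschitz in the maximum norm, and

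$$
\big(\mathcal B^{-1}(t\,\mathbf e_{\rm in})\big)_{\rm out}=g\,h_\rho(\chi t)\qquad(t\in\mathbb R) \tag{6}
$$

for some sign $\chi$ and some $g$ with $q^2/C\le|g|\le C$.

**Proposition 4.** *Given a chain of size $T$, take blocks of types $\rho_1,\dots,\rho_J$. There are wire lengths $O(T)$, an affine vector $\mathbf u(\mathbf x)$ with entries bounded by $2^T$ on $[0,1]^N$, and a number $\Lambda$ with $|\Lambda|\le q^{-O(T^2)}$, such that every solution of $\mathcal A(\mathbf v)=\mathbf u(\mathbf x)$ satisfies*

$$
|\Lambda v^J_{\rm out}+\ell_J-t_J|\le2^{-T-2}\qquad(\mathbf x\in[0,1]^N).
$$

*Here $\mathbf v^j$ is the part of $\mathbf v$ in block $j$.*

*Proof.* The vector $\mathbf u$ will vanish except at the coordinates *in*. Solving the recurrence (5) on a wire of length $n$ gives

$$
\omega v_1=(-\omega q+q^n|\tau|)\,v_0-\tau v_n,\qquad
\tau=(-1)^n\,\omega\,\frac{q^{-1}-q}{q^{-n}-q^n}, \tag{7}
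$$

and the symmetric identity at the other end. Thus $|\tau|=\Theta(q^n)$, and the parity of $n$ sets the sign of $\tau$. If $v_n$ is a free end, its equation gives $v_n=O(q^n|v_0|)$.

Give every wire length $n$ or $n+1$, with $n$ to be chosen. Let $\tau_j$ belong to the wire after block $j$, and let $g_j,\chi_j$ be as in (6). Define

$$
\pi_1=\chi_1,\qquad\pi_{j+1}=\tau_jg_j|\pi_j|/\alpha_j,
$$

choosing the parities so that $\pi_j$ has sign $\chi_j$. Let $\mathbf u$ equal $\pi_j\ell_{j-1}(\mathbf x)$ at the *in* of block $j$. Given a solution $\mathbf v$, put

$$
\hat t_0=t_0,\qquad
\hat t_j=\frac{\alpha_jv^j_{\rm out}}{g_j|\pi_j|}+\ell_j(\mathbf x),\qquad
V=\max_j\frac{\|\mathbf v^j\|_\infty}{|\pi_j|}.
$$

Substituting (7) in the equations of block $j$ yields

$$
\mathcal B_j(\mathbf v^j)=\pi_j\hat t_{j-1}\mathbf e_{\rm in}+O(q^{2n}|\pi_j|V).
$$

The error collects the terms with $q^n|\tau|$, the free ends, and the feedback $\tau_jv^{j+1}_{\rm in}$. The feedback is this small because $|\pi_{j+1}|=O(q^n|\pi_j|)$.

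Inverting $\mathcal B_j$ and using (6), we obtain

$$
\hat t_j=\alpha_jh_{\rho_j}(\hat t_{j-1})+\ell_j+O(q^{2n-2}V),\qquad
V\le C\max_j|\hat t_j|+Cq^{2n}V .
$$

Each step of the chain is $36$-Lipschitz. Hence $|\hat t_j-t_j|\le C^Tq^{2n-2}V$ and $V\le C^T(1+q^{2n-2}V)$. Take $n$ to be a large multiple of $T$. Then $V\le2C^T$, and so $|\hat t_J-t_J|\le2^{-T-2}$. Finally, $q^{O(T^2)}\le|\pi_j|\le1$, and $\Lambda=\alpha_J/(g_J|\pi_J|)$ has the required size. ∎

### Building the system from resting levels

**Proposition 5.** *In either regime, let $T\ge N$ and $D\ge CK^2T^2$. There are $\beta,\gamma$ as in (4), depending only on $D$, $\sigma$ and $\lambda$, with the following property. The average output of any $K$ chains of size $T$ is within $2^{-T}$, on $[0,1]^N$, of a one-layer IBNN with $D$ neurons whose parameters are dyadic numbers of $O(D\log D)$ bits.*

*Proof.* Rescaling $\mathbf z$ replaces $\sigma(z)$ by $\sigma(rz)/r$ and preserves $p$, so assume $r=1$.

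We will choose resting levels $a_i\in[1,CD]$, indexed in nondecreasing order. They are multiples of $1/4$ in regime A and of $1/25$ in regime B. The neurons of different chains are kept at distance at least $2$ from each other, and each unused neuron is kept at that distance from all others. For $i<k$ and $\|\mathbf v\|_\infty<1/50$, moving from $\mathbf a$ to $\mathbf a+\mathbf v$ changes $\sigma(z_k-z_i)$ by

$$
\begin{cases}
\sigma'(a_k-a_i)\,(v_k-v_i) & \text{if } a_k-a_i<1,\\
\sigma'(1^-)\min(v_k-v_i,0) & \text{if } a_k-a_i=1,\\
0 & \text{if } a_k-a_i>1,
\end{cases} \tag{8}
$$

up to an error $O(\|\mathbf v\|_\infty^2)$. For the ramp there is no error. A pair of the second kind is a *diode*, and it *conducts* when $v_k<v_i$.

*Regime A: the blocks.* Put $\mu=\lambda/D$, which is small when $C$ is large. Let $\mathcal A$ be the map (3) with the functions (8) as $\sigma_{ik}$. A wire consists of neurons spaced $3/4$ apart. It satisfies (5) with $\omega=\mu\sigma'(3/4)$ and $\omega(q+q^{-1})=1-2\omega$, so $q=\Theta(\mu)$. A block has the following layout, with $m=O(\mu^{-1/2})$.

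| Relative level | $0$ | $1/2$ | $1$ | $5/4$ | $7/4$ |
|---|---|---|---|---|---|
| Number of neurons | 1 (*in*) | $m$ | 1 | $m$ | 1 (*out*) |

The only diode joins levels $0$ and $1$, and the adjacent wire neurons are coupled to the block only through *in* and *out*. The map $\mathcal B-\mathrm{Id}$ is $O(\sqrt\mu)$-Lipschitz in the maximum norm, so $\mathcal B$ has a $2$-Lipschitz inverse.

Solve $\mathcal B(\mathbf v)=t\,\mathbf e_{\rm in}$ for $t=\pm1$. By uniqueness, neurons at the same level have the same displacement, so their mutual couplings vanish. Every neuron other than *in* then satisfies

$$
(1+O(\sqrt\mu))\,v_i=-\mu\sum_k\sigma'(a_k-a_i)\,v_k .
$$

The sum runs over coupled neurons at other levels of the block, and includes the diode only if it conducts. Considering the largest of these $|v_i|$ shows that all are $O(\mu)$, while $v_{\rm in}=t+O(\sqrt\mu)$. So the diode conducts exactly when $t=1$.

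Write $\sigma_1,\sigma_2,\sigma_3$ for $\sigma'(1/2),\sigma'(3/4),\sigma'(1^-)$, and label displacements by level. Successive substitution gives

$$
\begin{aligned}
v_{1/2}&=-\mu\sigma_1t+O(\mu^{3/2}), & v_{1}&=-\mu\sigma_3t_++O(\mu^{3/2}),\\
v_{5/4}&=\mu^2m\sigma_1\sigma_2t+O(\mu^2), & v_{\rm out}&=\mu^2\sigma_2\sigma_3\big(t_+-\nu t+O(\sqrt\mu)\big),
\end{aligned}
$$

where $\nu=\mu m^2\sigma_1^2/\sigma_3$. By homogeneity, the values at $t=\pm1$ determine the response for all $t$. We use three choices of $m$.

- With $\nu=\frac12+O(\sqrt\mu)$, the two slopes have opposite signs. The type is $-\beta$, with $\beta=1+O(\sqrt\mu)$.
- With $\nu=2+O(\sqrt\mu)$, the slopes have the same sign. The type is $\gamma=2+O(\sqrt\mu)$, with $\chi=-1$.
- With $m=0$, the output is exactly zero for $t<0$. The type is $0$, with $\chi=-1$.

In each case $|g|=\Theta(q^2)$. The $K$ chains use $O(KT(\sqrt D+T))$ neurons, which is at most $D$.

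*Regime A: the layer.* Take $\mathbf u$ from Proposition 4 for each chain. By Proposition 1, $\mathcal A(\mathbf v)=\mathbf u(\mathbf x)$ has a solution with $\|\mathbf v\|_2\le2^{T+1}\sqrt D$. Set

$$
\mathbf y=G(\mathbf a)+\eta\,\mathbf u(\mathbf x),
$$

which is affine in $\mathbf x$. For small $\eta>0$, Eq. (8) and Proposition 1 give

$$
\|\mathbf z-\mathbf a-\eta\mathbf v\|_2\le C\sqrt D\,\eta^2\|\mathbf v\|_2^2 .
$$

With $\eta=2^{-CD\log D}$, the quantity $\Lambda(z_{\rm out}-a_{\rm out})/\eta$ at the last block of a chain is within $2^{-T-2}$ of $\Lambda v^J_{\rm out}$.

*Regime B: the blocks.* Here the coordinates of the wired system are the changes $d_j=v_{j+1}-v_j$ of the gaps between consecutive neurons of a chain. Write $\mathbf d=\partial\mathbf v$, and let $\mathbf 1_I$ be the indicator of an interval $I$ of gaps. By (8),

$$
G(\mathbf a+\mathbf v)-G(\mathbf a)=\mathbf v+\kappa p\,\partial^{\mathsf T}\mathcal A(\partial\mathbf v),\qquad
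\mathcal A(\mathbf d)=\sum_I\psi_I(\mathbf 1_I^{\mathsf T}\mathbf d)\,\mathbf 1_I .
$$

The function $\psi_I(t)$ is $t$, $\min(t,0)$ or $0$ according as the resting length of $I$ is below, equal to or above $1$.

Give the interior gaps of wires resting length $10/25$. A block consists of $k+2$ gaps of lengths $8/25,\dots,8/25,9/25$, the first being *in* and the last *out*. The contributing intervals are all single gaps, all adjacent pairs, and the $k$ triples inside each block. The last triple is a diode. Thus (5) holds with $\omega=1$ and $q+q^{-1}=3$.

The map $\mathcal B$ has two linear pieces, $\mathrm B_{\rm on}$ and $\mathrm B_{\rm off}$. To form them, take the tridiagonal matrix with entries $(1,3,1)$ and subtract $q$ from its first and last diagonal entries. Then add $\mathbf 1_I\mathbf 1_I^{\mathsf T}$ for all $k$ triples, or for the first $k-1$, respectively. Both matrices dominate the identity, so $\mathcal B$ is strongly monotone and has a Lipschitz inverse.

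For the diode triple $I$, with coordinates $d,d',d''$,

$$
(d+d'+d'')^2\le d^2+(d'+d'')^2+(d+d')^2+d''^2 .
$$

This gives $\mathbf 1_I\mathbf 1_I^{\mathsf T}\preceq\mathrm B_{\rm off}$, and hence $\vartheta:=\det\mathrm B_{\rm on}/\det\mathrm B_{\rm off}\in[1,2]$.

Let $\Delta_k$ be the minor of $\mathrm B_{\rm on}$ obtained by deleting the first column and last row, and let $\Delta_0=1$. Expansion along the last column shows that the same minor of $\mathrm B_{\rm off}$ is $\Delta_{k-1}$. We have $\Delta_1=\det\begin{pmatrix}2&1\\4&2\end{pmatrix}=0$ and

$$
\Delta_5=\det\begin{pmatrix}
2&1&0&0&0&0\\5&3&1&0&0&0\\3&6&3&1&0&0\\1&3&6&3&1&0\\0&1&3&6&3&1\\0&0&1&3&5&2
\end{pmatrix}.
$$

The leading principal minors $H_0,\dots,H_5$ of this matrix are $1,2,1,-6,-19,-20$. For $2\le k\le5$, expansion along the last row gives $\Delta_k=2H_k-5H_{k-1}+3H_{k-2}-H_{k-3}$, with $H_{-1}=0$. Therefore

$$
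(\Delta_0,\dots,\Delta_5)=(1,\,0,\,-5,\,-12,\,-7,\,36).
$$

By Cramer's rule, the ratio of the *in*-to-*out* responses of $\mathrm B_{\rm on}$ and $\mathrm B_{\rm off}$ is $\Delta_k/(\vartheta\Delta_{k-1})$. It is $0$ for $k=1$, lies in $[6/5,12/5]$ for $k=3$, and lies in $[-36/7,-18/7]$ for $k=5$.

The Sherman–Morrison formula gives $\mathbf 1_I^{\mathsf T}\mathrm B_{\rm on}^{-1}\mathbf e_{\rm in}=\vartheta^{-1}\mathbf 1_I^{\mathsf T}\mathrm B_{\rm off}^{-1}\mathbf e_{\rm in}$. This number is nonzero, since otherwise the two responses would coincide. So the diode conducts for exactly one sign of $t$, and the three blocks have types $0$, $\gamma$ and $-\beta$ as in (4). The $K$ chains use $O(KT^2)$ neurons, which is at most $D$.

*Regime B: the layer.* Take $\mathbf u$ from Proposition 4. Since $\mathcal A$ is the gradient of a $1$-strongly convex function, there is $\mathbf v$ with $\mathcal A(\partial\mathbf v)=\mathbf u(\mathbf x)$ and $\|\mathbf v\|_2\le D^22^T$. Set

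$$
\mathbf y=G(\mathbf a)+\eta\kappa p\,\partial^{\mathsf T}\mathbf u(\mathbf x),\qquad\eta=2^{-D},
$$

and write $\mathbf z=\mathbf a+\eta\mathbf v'$. As $G(\mathbf a+\eta\mathbf v)-\mathbf y=\eta\mathbf v$, Proposition 1 gives $\|\mathbf v'\|_2\le3\|\mathbf v\|_2$. Hence (8) applies to $\eta\mathbf v'$, and

$$
\mathbf v'+\kappa p\,\partial^{\mathsf T}\big(\mathcal A(\partial\mathbf v')-\mathcal A(\partial\mathbf v)\big)=0 .
$$

Taking the inner product with $\mathbf v'-\mathbf v$ gives

$$
\kappa p\,\|\partial\mathbf v'-\partial\mathbf v\|_2^2\le\langle\mathbf v',\mathbf v-\mathbf v'\rangle\le\tfrac14\|\mathbf v\|_2^2 .
$$

Now $\kappa p=2^D/D$, whereas $|\Lambda|\le2^{O(T^2)}$. For $D\ge CT^2$, reading the final *out* gap from $\mathbf v'$ instead of $\mathbf v$ therefore costs an error of at most $2^{-T-2}$.

*Readout.* In both regimes all $z_i$ are positive, so the ReLU acts as the identity. Each chain's output is within $2^{-T-1}$ of an affine function of $\mathbf z$, and we take the average of these functions as $s$. All parameters have magnitude $2^{O(D\log D)}$. By Proposition 1, rounding them to $O(D\log D)$ bits changes $s$ by at most $2^{-T-1}$. ∎

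### Expressivity

**Theorem 1.** *Assume regime A or B. Let $f:[0,1]^N\to[0,1]$ be an SM network with $L\geq1$ hidden layers and $W\ge N$ parameters of magnitude at most $A\ge2$. Let $0<\varepsilon<1/2$ and $B=L\log_2(AW)+\log_2(1/\varepsilon)$.*

1. *For every probability measure $\mathbb P$ on $[0,1]^N$ and every $D\ge CW^2B^4$, some one-layer IBNN with $D$ neurons has $\int|s-f|\,d\mathbb P\le\varepsilon$.*
2. *For every $D\ge C(N/\varepsilon)^2W^2B^4$, some one-layer IBNN with $D$ neurons has $\sup_{[0,1]^N}|s-f|\le\varepsilon$.*

*In both cases the parameters have $O(D\log D)$ bits.*

*Proof.* The activations of $f$, and the factors by which it amplifies rounding errors, are at most $(AW)^{O(L)}$. Fixed-point arithmetic with $O(B)$-bit words therefore $(\varepsilon/3)$-computes $f$ with $O(WB^2)$ gates.

For any $\beta,\gamma$ as in (4), Proposition 3 gives $K=\lceil3N/\varepsilon\rceil$ chains of size $T=O(WB^2)$ whose average error is at most $2\varepsilon/3$ at every point. We may assume $T\geq N$ and $2^{-T}\le\varepsilon/3$. For part 2, apply Proposition 5 to all $K$ chains. For part 1, one of them has mean error at most $2\varepsilon/3$ under $\mathbb P$, and we apply Proposition 5 to it alone. ∎

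The proof uses only the circuit. It therefore applies to any target computed by a small Boolean circuit, whatever its architecture.

**Corollary 1.** *For the ramp in regime A, one-layer IBNNs and deep SM networks that map $[0,1]^N$ into $[0,1]$ approximate each other uniformly within $\varepsilon$, at a cost polynomial in their size, their bit length and $1/\varepsilon$. For the SM network, $O(\log(2+\|\mathbf c\|_1/\varepsilon))$ layers of $O(D^2)$ neurons suffice.*

*Proof.* One direction is Theorem 1. For the other, iterate the implicit equation in (1) from $\mathbf z=\mathbf y$. The initial error in the maximum norm is at most $\lambda$, and each iteration multiplies it by at most $2\lambda p<1$. Each iteration takes one layer of $O(D^2)$ ReLUs, including those that carry $\mathbf y$ forward. ∎

**Theorem 2.** *Assume regime A or B. For every large $D$ there is a one-layer IBNN $s$ on $[0,1]$, with $D$ neurons and $O(D\log D)$-bit parameters, with the following property. Every SM network $f$ with $L$ hidden layers, $U$ neurons, arbitrary real weights and $\int_0^1|f-s|\le1/10$ satisfies $(U+1)^L\ge2^{\Omega(\sqrt D)}$.*

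*Proof.* The tent map

$$
t\mapsto1+\frac{1+\beta}{\beta}\,h_{-\beta}\Big(t-\frac{\beta}{1+\beta}\Big)
$$

sends each of two intervals of length at most $6/7$ affinely onto $[0,1]$. Its $k$-th iterate $\mathcal T_k$ has $2^k$ such pieces, each of length at most $(6/7)^k$.

Let $f$ be piecewise polynomial with $P$ pieces of degree at most $n$. At most $P(n+1)$ points divide $[0,1]$ into intervals on which $f\ge\frac12$ throughout or $f\le\frac12$ throughout. On a piece of $\mathcal T_k$ with none of these points in its interior, the mean of $|f-\mathcal T_k|$ is at least $1/8$. Hence

$$
\int_0^1|f-\mathcal T_k|\ \ge\ \tfrac18\big(1-P(n+1)(6/7)^k\big). \tag{9}
$$

The function $\mathcal T_k$ is a chain of size $O(k)$. Proposition 5 thus gives $s$ within $2^{-k}$ of it for some $k=\Omega(\sqrt D)$. An SM network has $n=1$ and $P\le(U+1)^L$, because each layer divides an affine piece into at most $U+1$ parts. For large $D$ the left side of (9) is at most $1/9$, so $2P(6/7)^k\ge1/9$. ∎

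### Layers with tanh dendrites

Let $\sigma(z)=\tanh(pz)$. Multiplying $\mathbf y$ and $\mathbf z$ by $p$ turns the layer into (3) with $\sigma_{ik}=\tanh$ and $\kappa=-\lambda p/D$, and turns the readout weights into $\mathbf c/p$.

Along a segment, $\mathbf y$ is affine in a parameter $\xi\in[0,1]$, and $\mathbf z$ is smooth in $\xi$ by the inverse function theorem. The function $t\mapsto t+\kappa\sum_k\tanh(t-z_k)$ is strictly increasing and sends $z_i$ to $y_i$, so $\mathbf z$ is ordered like $\mathbf y$. We can therefore split the segment into at most $D^2$ *ordered intervals*, on each of which $z_1\le\dots\le z_D$ after relabeling. There we put

$$
d_j=z_{j+1}-z_j,\qquad
g_{ik}=\kappa\,\mathrm{sech}^2(z_k-z_i),\qquad
E_j=|\kappa|\sum_{i\le j<k}\big(1-\tanh(z_k-z_i)\big).
$$

The quantity $E_j$ measures how far the interactions across gap $j$ are from saturation.

**Proposition 6.** *If $\kappa>0$, then on an ordered interval every $E_j$ is convex in $\xi$, and*

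$$
|d_j'|\le D^2\sum_l\frac{|E_l'|}{\max(E_j,E_l)} . \tag{10}
$$

*Proof.* Let $\mathcal L$ be the graph Laplacian with weights $g_{ik}$, and let $\mathrm H=\mathrm{Id}+\mathcal L$. We first show that $\mathrm H^{-1}$ preserves nondecreasing vectors.

For $\alpha=2\kappa D$, the matrix $\mathrm P=\mathrm{Id}-\mathcal L/\alpha$ is stochastic. Let $\mathbf 1_{>j}$ be the indicator of the indices above $j$. The $i$-th entry of $\mathrm P\mathbf 1_{>j}$ is

$$
\alpha^{-1}\sum_{k>j}g_{ik}\le\tfrac12\quad(i\le j),\qquad
1-\alpha^{-1}\sum_{k\le j}g_{ik}\ge\tfrac12\quad(i>j).
$$

Both expressions are nondecreasing in $i$, because $g_{ik}$ decreases with $|z_k-z_i|$. A nondecreasing vector is a constant plus a nonnegative combination of the $\mathbf 1_{>j}$, so $\mathrm P$ preserves such vectors. The same then holds for $\mathrm H^{-1}=\sum_{n\ge0}\alpha^n(1+\alpha)^{-n-1}\mathrm P^n$.

Summing $G(\mathbf z)=\mathbf y$ over the indices above $j$ shows that $E_j-\sum_{k>j}z_k$ is affine in $\xi$. Now differentiate $G(\mathbf z)=\mathbf y$ twice, and take the inner product with the nondecreasing vector $\boldsymbol\psi=\mathrm H^{-1}\mathbf 1_{>j}$. This gives

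$$
E_j''=-\kappa\sum_{i<k}\tanh''(z_k-z_i)\,(z_k'-z_i')^2\,(\psi_k-\psi_i)\ge0,
$$

since $\tanh$ is concave on $[0,\infty)$.

For (10), we have $\mathbf E'=-\mathrm Q\mathbf d'$, where

$$
\mathrm Q=\sum_{i<k}g_{ik}\mathbf 1_{[i,k)}\mathbf 1_{[i,k)}^{\mathsf T}\succeq\mathrm{diag}(g_{l,l+1}).
$$

Column $l$ of $\mathrm Q^{-1}$ lists the consecutive differences of a solution of $\mathcal L\boldsymbol\varphi=\mathbf e_{l+1}-\mathbf e_l$. By the maximum principle, all entries of $\boldsymbol\varphi$ lie between $\varphi_l$ and $\varphi_{l+1}$. Hence $|(\mathrm Q^{-1})_{jl}|\le(\mathrm Q^{-1})_{ll}\le1/g_{l,l+1}$, and by symmetry the same entry is at most $1/g_{j,j+1}$. Finally, $E_l\le D^2g_{l,l+1}$, because $1-\tanh t\le\mathrm{sech}^2t$ for $t\ge0$. ∎

**Theorem 3.** *Let $\sigma(z)=\tanh(pz)$, $\lambda<1/(2p)$ and $\varepsilon>0$, and let $R$ be given by (2). On any line segment, the score of any one-layer IBNN with $D$ neurons is uniformly within $\varepsilon$ of a piecewise polynomial with $O(D^{10}R^2)$ pieces of degree $O(R)$.*

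*Proof.* Assume $D\ge2$ and $\mathbf c\ne0$, the other cases being trivial. With a small absolute constant $\delta_0$, put

$$
\delta=\frac{\delta_0}{D^2},\qquad
\eta=\min\Big(\frac{\delta}{32D},\ \frac{p\,\varepsilon}{5D\|\mathbf c\|_1}\Big),
$$

so that $\log(1/\eta)=O(R)$.

*Step 1: removing saturated interactions.* If $\kappa>0$, call gap $j$ *wide* when $E_j\le\eta$. If $\kappa\le0$, call it wide when $y_{j+1}-y_j\ge1+\log(D/\eta)$. In the second case $|z_i-y_i|\le1/2$, so a wide gap again has $E_j\le\eta$.

Split each ordered interval into $O(D)$ *parts*, in whose interiors the set of wide gaps is constant. For $\kappa\le0$ this is possible because $\mathbf y$ is affine. For $\kappa>0$ it follows from convexity, and we also make every $E_j$ monotone on every part.

On a part, define $\tilde G$ by replacing $\sigma_{ik}$ with the constant $1$ whenever a wide gap separates $i$ from $k$. Call the other pairs *retained*, and let $\tilde{\mathbf z}=\tilde G^{-1}(\mathbf y)$. Since $\|\tilde G(\mathbf z)-G(\mathbf z)\|_1\le2D\eta$, Proposition 1 gives

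$$
\|\tilde{\mathbf z}-\mathbf z\|_2\le4D\eta . \tag{11}
$$

*Step 2: retained differences move little.* We split each part into $O(D^6R)$ *cells*, so that every retained difference $\tilde z_k-\tilde z_i$ changes by at most $\delta$ between the endpoints of a cell.

Suppose $\kappa>0$. For a gap $j$ that is not wide, Eq. (10) and the monotonicity of the $E_l$ give

$$
\int|d_j'|\,d\xi\le D^3\int_0^{\kappa D^2}\frac{dE}{\max(\eta,E)}=O(D^3R).
$$

These variations sum to $O(D^4R)$. Choose cells on which their sum is at most $\delta/2$. By (11), passing to $\tilde{\mathbf z}$ costs at most $16D\eta\le\delta/2$.

Suppose $\kappa\le0$. The wide gaps divide the neurons into groups on which $\tilde G$ acts separately, and $\tilde G$ commutes with adding a constant to a group. Within a group, the differences of the $y_i$ are affine and of size $O(DR)$. By Proposition 1, $O(D^{3/2}R/\delta)$ equal cells suffice.

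*Step 3: analyticity on a cell.* Reparametrize the cell by $\xi\in[-1,1]$, and write $\tilde{\mathbf z}=\mathbf z^0+\mathbf v$ with $\mathbf z^0=\tilde{\mathbf z}(-1)$. For a retained pair $e=(i,k)$, put

$$
\mathbf n_e=\mathbf e_k-\mathbf e_i,\qquad t_e=z_k^0-z_i^0,\qquad g_e=\kappa\,\mathrm{sech}^2t_e .
$$

The addition formula gives

$$
\kappa\tanh(t_e+u)-\kappa\tanh t_e=g_e\,\frac{\tanh u}{1+\tanh t_e\tanh u}=:g_e\big(u+r_e(u)\big).
$$

On the complex disk $|u|\le1/2$, the function $r_e$ is holomorphic, with $|r_e(u)|\le C|u|^2$ and $|r_e'(u)|\le C|u|$ uniformly in $t_e$. Let $\mathrm H=\mathrm{Id}+\sum_eg_e\mathbf n_e\mathbf n_e^{\mathsf T}$ and $\mathbf k_e=g_e\mathrm H^{-1}\mathbf n_e$. The equation $\tilde G(\tilde{\mathbf z})=\mathbf y$ becomes

$$
\mathbf v+\sum_e\mathbf k_e\,r_e(\mathbf n_e^{\mathsf T}\mathbf v)=\boldsymbol\ell(\xi):=\mathrm H^{-1}\big(\mathbf y(\xi)-\mathbf y(-1)\big). \tag{12}
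$$

We claim that $\|\mathbf k_e\|_\infty\le1$. For $\kappa\le0$, this follows from $|g_e|\le1/(2D)$ and $\|\mathrm H^{-1}\|_2\le2$. For $\kappa>0$, the vector $\boldsymbol\varphi=\mathrm H^{-1}\mathbf n_e$ is nonzero and has sum zero. The vector $\mathrm H\boldsymbol\varphi$ is positive where $\boldsymbol\varphi$ is largest and negative where it is smallest, so these extremes occur at $k$ and $i$. Also $g_e(\varphi_k-\varphi_i)\le1$, because $g_e\mathbf n_e\mathbf n_e^{\mathsf T}\preceq\mathrm H$. The claim follows.

At $\xi=1$, Step 2 and Eq. (12) give $|\mathbf n_e^{\mathsf T}\boldsymbol\ell(1)|\le\delta+CD^2\delta^2\le2\delta$. Since $\boldsymbol\ell$ is affine and vanishes at $-1$, we have $|\mathbf n_e^{\mathsf T}\boldsymbol\ell(\xi)|\le3\delta$ for complex $|\xi|\le2$. For such $\xi$ and small $\delta_0$, the map

$$
\mathbf w\mapsto-\sum_e\mathbf k_e\,r_e\big(\mathbf n_e^{\mathsf T}(\boldsymbol\ell(\xi)+\mathbf w)\big)
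$$

sends the complex ball $\|\mathbf w\|_\infty\le\delta$ into itself and is a $\frac12$-contraction. Its fixed point $\mathbf w(\xi)$ is the uniform limit of the iterates from $0$. It is therefore holomorphic for $|\xi|<2$ and real for real $\xi$. By uniqueness, $\mathbf v=\boldsymbol\ell+\mathbf w$ on $[-1,1]$.

*Step 4: counting pieces.* By Cauchy's estimate, the Taylor polynomial of $\mathbf w$ of degree $n=\lceil\log_2(1/\eta)\rceil$ has error at most $\eta$ on $[-1,1]$. With (11), we obtain polynomials $\hat z_i$ of degree at most $n$ such that $|\hat z_i-z_i|\le5D\eta$. The function $p^{-1}\sum_ic_i\,\mathrm{ReLU}(\hat z_i)-c_0$ is within $\varepsilon$ of $s$ and has at most $Dn+1$ polynomial pieces on the cell. There are $O(D^2\cdot D\cdot D^6R)$ cells in all. ∎

**Corollary 2.** *Let $\mathcal T_k$ be the $k$-th iterate of the tent map with $\beta=1$, which is an SM network with $O(k)$ bounded parameters. If a one-layer IBNN with $\sigma(z)=\tanh(pz)$ and $\lambda<1/(2p)$ has $\int_0^1|s-\mathcal T_k|\le1/20$, then $DR\ge2^{\Omega(k)}$, where $R$ is given by (2) with $\varepsilon=1/20$.*

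*Proof.* Theorem 3 gives a piecewise polynomial within $1/10$ of $\mathcal T_k$ in mean, with $P(n+1)=O(D^{10}R^3)$. By (9), $P(n+1)\ge\frac15(7/6)^k$. ∎
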